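# How Many Pairs Does Alignment Need? The Gain from Unpaired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independently trained embedding spaces often differ by roughly a rotation. In practice this rotation is learned from a few matched pairs and many unpaired samples, but existing guarantees either need as many pairs as dimensions or give no rate. We determine the minimax error for Gaussian embeddings in dimension $d$, with $m$ pairs and $n$ unpaired samples per modality. With noisy pairs, the rate is a count of covariance eigenvalues at resolution $\sqrt{m/n}$, and a filtering algorithm attains it without knowing the covariance. For power-law and other regular spectra, the squared error is of order (i) $d/\sqrt{mn}$ with noisy pairs, and (ii) $d^2/(mn)$ with $m\ll d$ noiseless pairs. In both cases the threshold for alignment is $mn\asymp d^2$.

## 1 Introduction

Encoders trained separately on different modalities often arrange their data in nearly the same way, so that one embedding space is close to a rotation of the other [1]. Estimating this rotation connects the two models without retraining either. The classical estimator, orthogonal Procrustes on matched pairs [2], needs as many pairs as there are dimensions. Pairs are expensive, while unpaired samples are nearly free. Recent methods combine the two [3, 4, 5], and some obtain useful alignments from a hundred pairs or fewer [3].

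Theory has not accounted for this gain. Identifiability results that use pairs ask for at least $d$ of them [6, 7], and a recent consistency result without pairs leaves the rate open [8]. We ask: given $n$ unpaired samples from each modality, how many pairs are needed, and what is the smallest achievable error?

Our question is related to the analysis of teacher-based filtering by Pareek, Oh and Du [9]. They find that two independent samples can still carry signal if a teacher gives them a high score. Unpaired data supply $n^2$ such mismatched pairs. Retraining on them rescales the entries of the teacher in the two sample eigenbases (Section 5). We also use an entrywise filter in these bases, and show that the best choice is a band.

**Contributions.** Let $\rho$ be the correlation within a correct pair, $\eta$ the fraction of correct pairs, and $\bar m=\eta\rho^2m$.

- Theorem 1 gives matching upper and lower bounds for noisy pairs. They hold for each covariance separately, provided half of its eigenvalues are of comparable size. For regular spectra the rate is $d/\sqrt{\bar mn}$, so the effective sample size is the geometric mean of the paired and unpaired sample sizes.
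- Theorem 2 covers all noise levels when pairs are scarce. It shows that the number of pairs needed drops from order $d$ to order $d^2/n$.

Neither result loses a logarithmic factor in the rate. The main tool is a bound on the spread of sample eigenvectors that remains valid when none of them can be estimated individually (Proposition 2).

## 2 Related work

The closest guarantees with few pairs concern identifiability. Timilsina et al. [6] assume known marginal laws and as many pairs as shared dimensions. Balestriero and LeCun [7] show that $d$ pairs determine the rotation between whitened embeddings. Without pairs, Gulrajani and Hashimoto [10] give conditions for identifying a linear map, and Syrota et al. [8] prove consistency. Liu et al. [11] recover a rotation either from known pairs or by principal component analysis of an independent sample. To our knowledge, no earlier work gives the rate when both sources are used together.

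In Procrustes matching [12, 13], every sample has a hidden partner in the other set. The guarantee for unpaired data in [14] also relies on hidden partners. Our unpaired samples have none.

Several of our ingredients are borrowed. The Train–Filter–Train scheme is from [9], and our pair score is essentially the statistic of Zhang and Li [15]. Favouring eigenvector pairs with close eigenvalues is standard in functional maps [16] and spectral graph matching [17]. Overlaps of sample eigenvectors have been computed in the limit where $n/d$ is fixed [18, 19], whereas we need bounds for all $n$ and down to the eigenvalue spacing. Our proof uses spectral averaging [20], and our lower bound uses a local packing as in [21].

## 3 Setup

### 3.1 Paired and unpaired data model

Let $Q\in O(d)$ be unknown, and let $\Sigma\succ0$ have eigenpairs $(\lambda_k,e_k)$.

**Assumption 1 (Data model).** Let $1\le m\le n$ and $\rho,\eta\in(0,1]$. We observe the following, all independent.

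- Unpaired samples $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ and $y_1,\dots,y_n\sim\mathcal N(0,Q\Sigma Q^\top)$.
- Pairs $(a_t,b_t)$ for $t\le m$. For independent $a_t,a_t'\sim\mathcal N(0,\Sigma)$,
$$b_t=Q\big(\rho a_t+\sqrt{1-\rho^2}\,a_t'\big)\ \text{ w.p. }\eta\ \text{(clean)},\qquad b_t=Qa_t'\ \text{ w.p. }1-\eta\ \text{(mismatched)}.$$

The case $\rho=\eta=1$ is noiseless. Throughout, $\bar m=\eta\rho^2m$.

### 3.2 Error metric and the spectrum

**Definition 1.** The error of an estimator is $\mathrm{ERR}(\hat Q)=\frac1d\mathbb E\|\hat Q-Q\|_F^2$. The minimax error is $R^*=\inf_{\hat Q}\sup_Q\mathrm{ERR}(\hat Q)$, where the estimators may know $\Sigma$, $\rho$ and $\eta$.

Put $s_k=\log\lambda_k$. For a bandwidth $h\in(0,1]$, divide the line into bins $I_\ell=[\ell h,(\ell+1)h)$, and let $N_\ell$ be the number of $s_k$ in $I_\ell$. Define the *crowding function*
$$\Psi_h(L)=\frac1d\sum_\ell N_\ell\min\Big\{1,\frac{N_\ell}{L}\Big\}.$$

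**Assumption 2 (Bulk).** For some $K\ge1$, an interval of length $K$ contains at least half of the $s_k$.

The spectrum is *regular* if, in addition, $N_\ell\le1+Kdh$ for all $\ell$ and $h$. The power law $\lambda_k=k^{-\alpha}$ is regular with $K=\max\{\alpha,1/\alpha\}$.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and a subscript $K$ allows dependence on $K$. We write $\mathrm i=\sqrt{-1}$.

## 4 Baseline: one source of data at a time

Unpaired data alone cannot distinguish $Q$ from $-Q$, so their minimax error is at least $1$. The following lower bound, proved in Appendix B, covers pairs alone and every combination of the two sources.

**Proposition 1.** Under Assumption 1, for every $\Sigma$ and $h\in(0,1]$,
$$R^*\gtrsim\frac1d\sum_{\ell:\,N_\ell\ge2}N_\ell\min\Big\{1,\frac{N_\ell}{nh^2+\bar m/(1-\rho^2)}\Big\}\qquad(\rho<1),\tag{1}$$
$$R^*\gtrsim\frac1d\sum_{\ell:\,N_\ell\ge4\eta m+2}N_\ell\min\Big\{1,\frac{N_\ell}{nh^2}\Big\}\qquad(\rho\le1).\tag{2}$$

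Take $n=m$ and $h=1$ in (2), and use Lemma 1 of Appendix A. Under Assumption 2, this shows that $m\le d/(72K)$ pairs alone leave constant error, even without noise.

## 5 Our approach: filtering pairs and directions

Write the sample covariances of the unpaired data as
$$\hat\Sigma_x=\tfrac1n\textstyle\sum_tx_tx_t^\top=\hat U\,\mathrm{diag}(\hat\lambda)\,\hat U^\top,\qquad\hat\Sigma_y=\tfrac1n\textstyle\sum_ty_ty_t^\top=\hat V\,\mathrm{diag}(\hat\mu)\,\hat V^\top .$$
Consider a soft version of the filter in [9], which weights each mismatched pair $(x_t,y_{t'})$ by its score under a teacher $M$. Retraining gives
$$\frac1{n^2}\sum_{t,t'}\big(y_{t'}^\top Mx_t\big)\,y_{t'}x_t^\top=\hat\Sigma_yM\hat\Sigma_x .$$
In the bases $\hat V$ and $\hat U$, the mismatched pairs multiply entry $(i,j)$ of the teacher by $\hat\mu_i\hat\lambda_j$. For a spiked covariance this suppresses the entries outside the signal block. For a general spectrum, $Q$ concentrates on the entries with $\hat\mu_i\approx\hat\lambda_j$, so we retain those instead.

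> **Algorithm 1.** *Input:* the data, $\rho$, a threshold $\theta$ and a bandwidth $h$.
>
> **Step 0 (Whiten).** Set $\alpha_t=\mathrm{diag}(\hat\lambda)^{-1/2}\hat U^\top a_t$ and $\beta_t=\mathrm{diag}(\hat\mu)^{-1/2}\hat V^\top b_t$. If $n<d$, output the identity instead.
>
> **Step 1 (Train).** For each $t$, form the teacher $M_t=\frac1{m-1}\sum_{t'\ne t}\beta_{t'}\alpha_{t'}^\top$.
>
> **Step 2 (Filter pairs).** Keep pair $t$ if $\beta_t^\top M_t\alpha_t>\theta$. Let $m_c$ be the number kept.
>
> **Step 3 (Filter directions).** Set $J_i=\{j:|\log(\hat\mu_i/\hat\lambda_j)|\le h\}$.
>
> **Step 4 (Train).** For each $i$ with $1\le|J_i|\le\rho^2m_c/3$, regress $\beta_{t,i}/\rho$ on $(\alpha_{t,j})_{j\in J_i}$ by least squares over the kept pairs. Put the coefficients in row $i$ of $\hat W$, and set all other entries to zero. Output $\hat Q=\hat V\hat O\hat U^\top$, where $\hat O$ is an orthogonal matrix nearest to $\hat W$ in Frobenius norm.

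The algorithm runs in polynomial time. If $\eta=1$, we skip Steps 1 and 2 and keep every pair. Otherwise we take $\theta=\eta\rho^2d/8$. Our upper bounds assume, for a large absolute constant $C_1$, that
$$\eta=1\qquad\text{or}\qquad\min\{\rho^2d,\ \eta^2\rho^4m\}\ge C_1\log n.\tag{F}$$

**Theorem 1.** Under Assumptions 1 and 2, let $h=\sqrt{\bar m/n}$. If (F) holds, Algorithm 1 satisfies
$$\mathrm{ERR}(\hat Q)\lesssim_K\Psi_h(\bar m).$$
If $n\le\bar md^2/(24K)^2$, then
$$R^*\gtrsim(1-\rho^2)\,\Psi_h(\bar m).$$
In this range of $n$, a regular spectrum has $\Psi_h(\bar m)\asymp_K\min\{1,\ d/\sqrt{\bar mn}\}$.

**Theorem 2.** Let Assumption 1 hold with a regular spectrum. Suppose $\bar m\ge C_K$, $\eta m\le d/C_K$ and $(1-\rho^2)n\le\bar md^2/C_K$, where $C_K$ is large and depends only on $K$. If (F) holds, then
$$R^*\asymp_K\min\Big\{1,\ d\sqrt{\frac{1-\rho^2}{\bar mn}}+\frac{d^2}{\bar mn}\Big\},$$
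and Algorithm 1 attains this rate. The lower bound does not need (F).

Both theorems are proved in Appendix E. We make three observations.

First, in the range of Theorem 2, the minimax error tends to zero if and only if $\bar mn/d^2\to\infty$. With $n=d^{3/2}$ unpaired samples, order $\sqrt d$ clean pairs are necessary and sufficient for a fixed small error.

Second, the bandwidth in Theorem 1 does not depend on $\Sigma$. For $\rho$ bounded away from $1$, one estimator therefore matches, on every admissible spectrum, the best estimator that knows that spectrum. For $\Sigma=I$ the rate is the classical $\min\{1,d/\bar m\}$. Thus whitening each modality beforehand erases the gain.

Third, mismatched pairs are worth keeping. Suppose we only have one dataset of $N$ pairs, with a regular spectrum and constant $\rho<1$. Use the first halves of a third of the pairs as the $x_t$, the second halves of another third as the $y_t$, and the rest as pairs. In the range of Theorem 1, the error is of order $\min\{1,d/(\sqrt\eta N)\}$. An oracle that keeps only the clean pairs has error at least of order $\min\{1,d/(\eta N)\}$, by the same theorem with $\eta=1$ and $m=n=\lceil2\eta N\rceil$. So the gain over the clean oracle found in [9] for subspace recovery extends to the full rotation.

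## 6 Analysis of the filtering algorithm

### 6.1 The spread of the sample eigenvectors

Let $\hat u_j$ be the columns of $\hat U$. Put $\hat s_j=\log\hat\lambda_j$ and $p_{kj}=\langle e_k,\hat u_j\rangle^2$. The matrix $(p_{kj})$ is doubly stochastic. The mass that leaks across distance $h$ is measured by
$$T_x=\sum_{k,j}p_{kj}\min\Big\{1,\frac{(\hat s_j-s_k)^2}{h^2}\Big\}.$$
Define $T_y$ in the same way from $\hat\Sigma_y$ and the vectors $Qe_k$. It has the same law as $T_x$.

**Proposition 2.** For every $\Sigma\succ0$, $n\ge d$ and $h\in(0,1]$,
$$\frac1d\,\mathbb ET_x\lesssim\Psi_h(nh^2)+\frac d{nh}.$$

A standard Frobenius perturbation bound would give $d/(nh^2)$ here, and would lead to the condition $m^2n\gtrsim d^3$. For a regular spectrum and $h\ge1/d$, Proposition 2 gives $d/(nh)$. No gap between eigenvalues is assumed.

The proof, in Appendix C, expresses the leak from $e_k$ through the Stieltjes transform of the sample spectrum. Averaged over $k$, the contribution of any part of that spectrum is bounded by its total mass, wherever the mass lies. The leaked mass therefore causes only a small fraction of further leakage, and the bound closes on itself.

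### 6.2 Analysis of the two thresholds

The pair filter needs only a weak teacher. The score averages over all $d$ coordinates, so under (F) it separates clean from mismatched pairs exactly, even when $m\ll d$.

The direction filter trades bias for variance. A bin with $N_\ell$ eigenvalues loses about $N_\ell/(nh^2)$ per row to leakage. It also costs about $(1-\rho^2)N_\ell/\bar m$ per row to fit. Appendix D proves the following.

**Proposition 3.** Under Assumption 1 and (F), for every $\Sigma$ and $h\in(0,1]$, Algorithm 1 satisfies
$$\mathrm{ERR}(\hat Q)\lesssim\Psi_h(nh^2)+(1-\rho^2)\Psi_h(\bar m)+\frac1d\sum_{\ell:\,N_\ell>\bar m/108}N_\ell+\frac d{nh}.$$

With constant noise, the first two terms balance at $h=\sqrt{\bar m/n}$. Without noise, the best choice is the widest band that the pairs can fit, $h\asymp\bar m/d$.

## 7 Conclusion and broader impacts

For aligning Gaussian embeddings with a regular spectrum, paired and unpaired sample sizes enter the minimax error through their product. The main limitations are the Gaussian model, the exact rotation between modalities, and tuning that depends on $\rho$ and $\eta$. We report no experiments. For $n\gg\bar md^2$, the two bounds behind Theorem 1 can differ by an additive $1/\bar m$. We also do not know whether the rate can be attained efficiently when (F) fails.

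The results can guide how much paired data to collect. They also show that a secret rotation protects released embeddings poorly, since a public sample and a few leaked pairs can undo it.

## A Lemmas

We use the Fano, Chernoff, Bernstein and Hanson–Wright inequalities, together with the following standard facts. For the concentration bounds, see [22].

- **(S1)** Let $Z=\Sigma^{-1/2}\hat\Sigma_x\Sigma^{-1/2}$. Then $\mathbb E\|Z-I\|_F^2=d(d+1)/n$. If $n\ge C_0d$, then $\frac12I\preceq Z\preceq2I$ with probability at least $1-2e^{-cn}$.
- **(S2)** Least squares on $M>q+1$ samples, with design $\mathcal N(0,\Gamma)$ in $\mathbb R^q$ and independent centred noise of variance $v$, has mean squared coefficient error $v\operatorname{tr}(\Gamma^{-1})/(M-q-1)$.
- **(S3)** A symmetric rank-one update of a symmetric matrix $P$ changes $\operatorname{tr}(P-z)^{-1}$ by at most $\pi/\operatorname{Im}z$. This follows from interlacing.
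- **(S4)** Convolution with $\mathbf 1\{\ell\ne0\}/\ell$ has norm $\pi$ on $\ell^2(\mathbb Z)$ (Hilbert's inequality).
- **(S5)** Let $H$ be analytic on the upper half-plane, with $\operatorname{Im}H\ge0$ and $-\mathrm iyH(\mathrm iy)\to M<\infty$ as $y\to\infty$. Then $H(\zeta)=\int\frac{d\mu(s)}{s-\zeta}$ for a positive measure $\mu$ of mass $M$ (Herglotz).

**Lemma 1.** Under Assumption 2, for $h\le1$, at least $d/4$ of the $s_k$ lie in bins with $N_\ell\ge dh/(12K)$.

*Proof.* The interval in Assumption 2 meets at most $3K/h$ bins. Those with $N_\ell<dh/(12K)$ hold fewer than $d/4$ points in total. ∎

**Lemma 2.** For $k\ge2$ and $0<\delta\le1/2$, there is a finite set $\mathcal P\subset O(k)$ with $\log|\mathcal P|\ge k^2$ such that $\|R-I\|_F^2\le\delta^2k$ and $\|R-R'\|_F^2\gtrsim\delta^2k$ for all distinct $R,R'\in\mathcal P$.

*Proof.* Identify skew-symmetric matrices with $\mathbb R^D$, where $D=\binom k2\ge k^2/4$. For $S$ uniform on $[-u,u]^D$, we have $\mathbb E\|S\|_{op}\le Cu\sqrt k$. With $u=\delta/(2C\sqrt k)$, at least half of this cube satisfies $\|S\|_{op}\le\delta$.

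A Euclidean ball of radius $\gamma u\sqrt D$ has volume at most $(5\gamma u)^D$. So a maximal $\gamma u\sqrt D$-separated subset of that half has at least $\frac12(2/(5\gamma))^D\ge e^{k^2}$ points, for a small absolute $\gamma$. Note that $u\sqrt D\asymp\delta\sqrt k$.

Take $R=e^S$ for these points. Then $\|R-I\|_F\le\|S\|_F\le\delta\sqrt k$. The power series gives $\|e^S-e^{S'}\|_F\ge(2-e^{\delta})\|S-S'\|_F$, and $2-e^\delta>1/3$. ∎

For $\operatorname{Im}\omega\ge0$, define
$$\varphi(\omega)=\operatorname{Re}\frac\omega{\omega+\mathrm ih}=1+h\operatorname{Im}\frac1{\omega+\mathrm ih},\qquad f(\omega)=\frac{\operatorname{Im}\omega}h+\frac{|\omega|^2}{h^2}.$$

**Lemma 3.** The function $\varphi$ is $1/h$-Lipschitz. It satisfies $\frac13\min\{1,f\}\le\varphi\le\min\{1,f\}$ and $\varphi(\omega+\omega')\le6\varphi(\omega)+6\varphi(\omega')$.

*Proof.* The derivative of $\omega/(\omega+\mathrm ih)$ has modulus $h/|\omega+\mathrm ih|^2\le1/h$. Direct calculation gives $\varphi=f/(1+f+\operatorname{Im}\omega/h)$, which yields the two-sided bound. The last claim follows from $f(\omega+\omega')\le2f(\omega)+2f(\omega')$. ∎

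For a finitely supported positive measure $\nu$ on $\mathbb R$, put $g_\nu(\zeta)=\frac1n\int\frac{d\nu(s)}{s-\zeta}$. Let $\zeta_k=s_k+\log(1+\mathrm ih)$. Then $|\operatorname{Re}\zeta_k-s_k|\le h/2$ and $\operatorname{Im}\zeta_k\in[\pi h/4,h]$.

**Lemma 4 (Averaging).** Let $\mathcal L\subset[d]$, and let $N'_\ell$ be the number of $k\in\mathcal L$ with $s_k\in I_\ell$.

(a) If $N'_\ell\le w$ for all $\ell$, then $\sum_{k\in\mathcal L}\varphi(g_\nu(\zeta_k))\lesssim w\,\nu(\mathbb R)/(nh^2)$.

(b) If $\max\{N'_\ell,\nu(I_\ell)\}\le w_\ell\le nh^2$ for all $\ell$, then $\sum_{k\in\mathcal L}\varphi(g_\nu(\zeta_k))\lesssim\sum_\ell w_\ell^2/(nh^2)$.

*Proof.* (a) The function $H=\mathrm ig_\nu/(g_\nu+\mathrm ih)$ has imaginary part $F=\varphi\circ g_\nu\ge0$. It satisfies (S5) with $M=\nu(\mathbb R)/(nh)$. So $F$ is a Poisson integral, and
$$\int F(x+\mathrm ih)\,dx=\frac{\pi\nu(\mathbb R)}{nh}.$$
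Comparing Poisson kernels gives $F(\zeta_k)\lesssim F(x+\mathrm ih)$ for every $x$ in the bin of $s_k$. Average over that bin and sum over $k$.

(b) For $s_k\in I_\ell$ and $s\in I_{\ell'}$,
$$\Big|\frac1{s-\zeta_k}-\frac{\mathbf 1\{\ell'\ne\ell\}}{(\ell'-\ell)h}\Big|\lesssim\frac1{h\,(1+(\ell'-\ell)^2)}.$$
Define
$$H_\ell=\sum_{\ell'\ne\ell}\frac{\nu(I_{\ell'})}{\ell'-\ell},\qquad c_\ell=\sum_{\ell'}\frac{w_{\ell'}}{1+(\ell'-\ell)^2}.$$
Then $|g_\nu(\zeta_k)-H_\ell/(nh)|\lesssim c_\ell/(nh)$. Since $H_\ell$ is real, Lemma 3 bounds the sum by a constant times
$$\sum_\ell w_\ell\Big(\frac{c_\ell}{nh^2}+\frac{H_\ell^2+c_\ell^2}{(nh^2)^2}\Big).$$
By (S4) and Young's inequality, $(H_\ell)$ and $(c_\ell)$ have $\ell^2$ norms $\lesssim\|(w_\ell)\|_2$. Use Cauchy–Schwarz on the first term and $w_\ell\le nh^2$ on the second. ∎

## B A proof of Proposition 1

**Step 1: Reduction to blocks.** Work in the eigenbasis of $\Sigma$. Reveal which pairs are clean, and let $m_c$ be their number. Condition on clean/mismatched labels with $m_c\le2\eta m$, which has probability at least $1/2$.

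Write $Q=Q_0R$, where $Q_0$ is Haar distributed and independent of everything else. The matrix $R$ is block diagonal, with one block $R_\ell$ per bin. The blocks are drawn independently, from laws that may depend on the labels and the $a_t$. Whatever these laws are, $Q$ is Haar distributed and independent of the labels, the $a_t$ and the noise. So this construction is a valid prior.

Reveal $Q_0$, so that in effect $Q=R$. The coordinates in different bins are independent, and $\|\hat Q-R\|_F^2\ge\sum_\ell\|\hat Q_{\ell\ell}-R_\ell\|_F^2$. It therefore suffices to bound the Bayes risk of each block.

**Step 2: Divergences.** Fix a bin, with diagonal covariance block $\Lambda$, and write $R$ for its block. Double stochasticity gives $\sum_{i,j}R_{ij}^2\log(\lambda_j/\lambda_i)=0$. Since $e^u-1-u\le u^2$ for $|u|\le1$,
$$\mathrm{KL}\big(\mathcal N(0,R\Lambda R^\top)\,\|\,\mathcal N(0,\Lambda)\big)=\frac12\sum_{i,j}R_{ij}^2\Big(\frac{\lambda_j}{\lambda_i}-1-\log\frac{\lambda_j}{\lambda_i}\Big)\le\frac{h^2}2\|R-I\|_F^2 .$$
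Each $y_t$ and each $b_t$ contributes at most one such term, so there are at most $2n$ of them. For $\rho<1$, a clean pair also contributes the mean term
$$\frac{\rho^2}{2(1-\rho^2)}\big\|\Lambda^{-1/2}(R-I)a_t\big\|^2,$$
where $a_t$ is restricted to the bin. Its expectation is at most $\frac{e\rho^2}{2(1-\rho^2)}\|R-I\|_F^2$.

**Step 3: Proof of (1).** Take $R$ uniform on the set in Lemma 2 with $k=N_\ell\ge2$. By Step 2, the mutual information between $R$ and the data is at most $\mathcal I\delta^2k$, where $\mathcal I=nh^2+3\bar m/(1-\rho^2)$.

Choose $\delta^2=\frac14\min\{1,k/\mathcal I\}$. By Fano's inequality, every test errs with probability at least $1-\frac14-\frac{\log2}4>\frac12$. The Bayes risk of the block is therefore $\gtrsim k\min\{1,k/\mathcal I\}$. Sum over the bins.

**Step 4: Proof of (2).** Condition also on the $a_t$. In a bin with $N_\ell\ge4\eta m+2$, choose a subspace of dimension $k=N_\ell-m_c\ge N_\ell/2+1$ orthogonal to the clean $a_t$. Let $R$ be uniform on the set in Lemma 2 on this subspace, and the identity on its complement.

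Now $Ra_t=a_t$ for every clean pair. The mean terms vanish, and for $\rho=1$ the clean pairs carry no information at all. Step 3 applies with $\mathcal I=nh^2$. ∎

## C A proof of Proposition 2

If $nh^2<1$, then $\Psi_h(nh^2)=1$ and the claim follows from $T_x\le d$. So assume $nh^2\ge1$, and take $\Sigma$ diagonal.

**Step 1: The leak as a resolvent entry.** Let $z=z_k=\lambda_k(1+\mathrm ih)$ and $G=(\hat\Sigma_x-z)^{-1}$. Define
$$\tau_k=\sum_jp_{kj}\frac{(\hat\lambda_j-\lambda_k)^2}{(\hat\lambda_j-\lambda_k)^2+h^2\lambda_k^2}=1-h\lambda_k\operatorname{Im}G_{kk}.$$
Since $|e^u-1|\ge\frac12\min\{|u|,1\}$,
$$\sum_jp_{kj}\min\{1,(\hat s_j-s_k)^2/h^2\}\lesssim\tau_k\le1.\tag{3}$$

Column $k$ of the $n\times d$ data matrix is $\sqrt{\lambda_k}\,\xi$ with $\xi\sim\mathcal N(0,I_n)$. Let $X_-$ consist of the other columns, and let $P=X_-X_-^\top/n$ have eigenvalues $\kappa_1,\dots,\kappa_n\ge0$. The Schur complement formula gives
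$$\frac1{G_{kk}}=-\lambda_k(\omega+\mathrm ih),\qquad\omega=1+\frac zn\,\xi^\top(P-z)^{-1}\xi .$$
The identity $\frac z{\kappa-z}=\frac\kappa{\kappa-z}-1$ shows that $\operatorname{Im}\omega\ge0$. Hence $\tau_k=\varphi(\omega)$.

**Step 2: Removing the fluctuation.** Condition on $P$. The mean of $\omega$ is $\bar\omega=\frac1n\sum_l\frac{\kappa_l}{\kappa_l-z}$, and $\delta=\omega-\bar\omega$ satisfies
$$\mathbb E|\delta|^2=\frac2{n^2}\sum_l\frac{|z|^2}{|\kappa_l-z|^2}.$$
A summand is at most $8$ if $\kappa_l\le\lambda_k/2$. Otherwise it is at most $\frac4h\operatorname{Im}\frac{\kappa_l}{\kappa_l-z}$. So $\mathbb E|\delta|^2\le\frac{16}{nh}(h+\operatorname{Im}\bar\omega)$.

Put $u=\bar\omega+\mathrm ih$, and expand
$$\frac1{u+\delta}=\frac1u-\frac\delta{u^2}+\frac{\delta^2}{u^2(u+\delta)}.$$
We have $\mathbb E\delta=0$, $|u+\delta|\ge h$ and $|u|\ge h+\operatorname{Im}\bar\omega$. Therefore
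$$\mathbb E[\tau_k\mid P]\le\varphi(\bar\omega)+\frac{\mathbb E|\delta|^2}{|u|^2}\le\varphi(\bar\omega)+\frac{16}{nh^2}.$$

**Step 3: Passing to one transform for all $k$.** Restoring column $k$ is a rank-one update of $P$, and the nonzero eigenvalues of the result are the $\hat\lambda_j$. By (S3),
$$\Big|\bar\omega-\frac1n\sum_j\frac{\hat\lambda_j}{\hat\lambda_j-z}\Big|\lesssim\frac1{nh}.$$
The function $\frac1{1-e^u}+\frac1u$ is bounded on the strip $|\operatorname{Im}u|\le1$. Taking $u=\zeta_k-\hat s_j$ gives $\frac{\hat\lambda_j}{\hat\lambda_j-z}=\frac1{\hat s_j-\zeta_k}+O(1)$.

Let $\hat\nu=\sum_j\delta_{\hat s_j}$. Since $\varphi$ is $1/h$-Lipschitz,
$$\mathbb E\tau_k\le\mathbb E\varphi(g_{\hat\nu}(\zeta_k))+\frac C{nh^2}+\frac{Cd}{nh}.\tag{4}$$

**Step 4: Closing the bound.** Fix $\varepsilon\le1/3$. Call a bin *light* if $N_\ell\le\varepsilon nh^2$. Let $\mathcal L$ be the set of indices in light bins, and let $d'=d-|\mathcal L|$. Split
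$$\hat\nu=\sum_{k,j}p_{kj}\delta_{\hat s_j}=\nu_1+\nu_2,$$
where $\nu_1$ collects the terms with $k\in\mathcal L$ and $|\hat s_j-s_k|\le h$.

With $N'_\ell$ as in Lemma 4, we have $\nu_1(I_\ell)\le N'_{\ell-1}+N'_\ell+N'_{\ell+1}\le nh^2$. By (3), $\nu_2(\mathbb R)\le d'+C\sum_{k\in\mathcal L}\tau_k$.

Put $\tau=\sum_{k\in\mathcal L}\mathbb E\tau_k$ and sum (4) over $\mathcal L$. Separate $\nu_1$ from $\nu_2$ by Lemma 3. Then apply Lemma 4(b) to $\nu_1$ and Lemma 4(a) to $\nu_2$:
$$\tau\le C\Big(\frac{\sum_\ell(N'_\ell)^2}{nh^2}+\varepsilon(d'+\tau)+\frac d{nh^2}+\frac{d^2}{nh}\Big).$$
Here $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le1/2$, and move $\tau$ to the left side.

Each of $\sum_\ell(N'_\ell)^2/(nh^2)$, $\varepsilon d'$ and $d/(nh^2)$ is at most $d\,\Psi_h(nh^2)$. Finally, $\mathbb ET_x\lesssim\tau+d'$ by (3). ∎

## D A proof of Proposition 3

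The loss is at most $4$. So the claim is trivial if $n<C_0d$, and we may discard events of probability $O(1/n)$. Let $\mathcal E$ be the event that the two-sided bound in (S1) holds for both $\hat\Sigma_x$ and $Q^\top\hat\Sigma_yQ$. We discard its complement.

**Step 1: The pair filter is exact.** Suppose $\eta<1$, and condition on unpaired data in $\mathcal E$. Write $a_t=\Sigma^{1/2}g_t$ and $b_t=Q\Sigma^{1/2}g'_t$, and let $c_t$ be the indicator that pair $t$ is clean. The matrices
$$A=\Sigma^{1/2}\hat\Sigma_x^{-1}\Sigma^{1/2},\qquad B=\Sigma^{1/2}Q^\top\hat\Sigma_y^{-1}Q\Sigma^{1/2}$$
have eigenvalues in $[1/2,2]$, so $\operatorname{tr}(AB)\ge d/4$. With $u=Ag_t$ and $v=Bg_t'$, the score of pair $t$ is
$$S_t=\frac1{m-1}\sum_{t'\ne t}\langle u,g_{t'}\rangle\langle v,g'_{t'}\rangle .$$
Given pair $t$, the summands are i.i.d., with mean $\eta\rho\langle u,v\rangle$ and sub-exponential norm $\lesssim\|u\|\|v\|$.

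By (F), both $d$ and $m$ are at least $C_1\log n$. The Hanson–Wright and Bernstein inequalities then give, with probability $1-O(n^{-3})$,
$$\|u\|\|v\|\lesssim d,\qquad|\langle u,v\rangle-c_t\rho\operatorname{tr}(AB)|\lesssim\sqrt{d\log n},\qquad|S_t-\eta\rho\langle u,v\rangle|\lesssim d\sqrt{\frac{\log n}m}.$$
For large $C_1$, it follows that $|S_t-c_t\eta\rho^2\operatorname{tr}(AB)|<\eta\rho^2d/8=\theta$. A union bound shows that, with probability $1-O(n^{-2})$, the filter keeps exactly the clean pairs.

We may therefore analyse the version of the algorithm that is handed the clean pairs. By Chernoff's inequality and (F), we may also assume $m_c\ge\eta m/2$. So the cap $L=\rho^2m_c/3$ satisfies $L\ge\bar m/6$. For $\eta=1$ this holds automatically.

**Step 2: The rotation is nearly banded.** Let $O=\hat V^\top Q\hat U$. For symmetric matrices $A_1,A_2$ with eigenpairs $(\sigma_i,v_i)$ and $(\sigma'_j,v'_j)$, and for $\xi\sim\mathcal N(0,1)$,
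$$\tfrac12\,\mathbb E_\xi\big\|e^{\mathrm i\xi A_1/h}-e^{\mathrm i\xi A_2/h}\big\|_F^2=\sum_{i,j}\langle v_i,v_j'\rangle^2\Big(1-e^{-(\sigma_i-\sigma_j')^2/(2h^2)}\Big).$$
The square root of the left side obeys the triangle inequality. Also $1-e^{-u^2/2}\asymp\min\{1,u^2\}$. Compare both $\log\hat\Sigma_y$ and $Q(\log\hat\Sigma_x)Q^\top$ with $Q(\log\Sigma)Q^\top$ to obtain
$$\sum_i\sum_{j\notin J_i}O_{ij}^2\lesssim T_x+T_y.\tag{5}$$

**Step 3: Few windows are large.** We claim that for every $u>0$,
$$\#\{i:|J_i|>u\}\lesssim\sum_{\ell:\,N_\ell>u/18}N_\ell+T_x+T_y.\tag{6}$$
Let $N^*_\ell=\max_{|\ell'-\ell|\le2}N_{\ell'}$. Since $(p_{kj})$ is doubly stochastic, the bin $I_\ell$ contains at most $N_{\ell-1}+N_\ell+N_{\ell+1}+D_\ell$ of the $\hat s_j$. Here $D_\ell$ is the mass arriving from distance greater than $h$, so $\sum_\ell D_\ell\le T_x$. The same holds for the $\log\hat\mu_i$, with $\sum_\ell D'_\ell\le T_y$.

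Thus at most $3N_\ell^*+D'_\ell$ indices $i$ have $\log\hat\mu_i\in I_\ell$. Each of them has $|J_i|\le9N^*_\ell+D_\ell^*$, where $D^*_\ell=D_{\ell-1}+D_\ell+D_{\ell+1}$. If one has $|J_i|>u$, then either $N^*_\ell>u/18$ or $D_\ell^*>9N^*_\ell$. Summing $3N^*_\ell+D'_\ell$ over these two kinds of bins proves (6).

Averaging (6) over $u\in(0,L)$ gives
$$\sum_i\min\{1,|J_i|/L\}\lesssim d\,\Psi_h(\bar m)+T_x+T_y.\tag{7}$$

**Step 4: The regressions.** Condition on unpaired data in $\mathcal E$ and on which pairs are clean. Let $\sigma^2=(1-\rho^2)/\rho^2$ and $W_{ij}=O_{ij}\sqrt{\hat\lambda_j/\hat\mu_i}$. A clean pair satisfies
$$\beta/\rho=W\alpha+\sigma\xi,$$
where $\alpha$ and $\xi$ are independent centred Gaussian vectors whose covariances lie between $\frac12I$ and $2I$.

Fix a row with $J=J_i$ and $1\le|J|\le L$, and put $r_i=\sum_{j\notin J}W_{ij}^2$. The omitted term $\sum_{j\notin J}W_{ij}\alpha_j$ has variance at most $2r_i$. Its projection on $\alpha_J$ has a coefficient vector of squared norm at most $4r_i$. The total residual is independent of $\alpha_J$ and has variance at most $2r_i+2\sigma^2$.

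Since $m_c-|J|-1\ge m_c/3$, fact (S2) gives
$$\mathbb E\|\hat W_{i\cdot}-W_{i\cdot}\|^2\lesssim r_i+\frac{\sigma^2|J|}{m_c}\le r_i+(1-\rho^2)\frac{|J|}L .$$
This also holds when $J$ is empty. A row with $|J_i|>L$ is set to zero, and so lies at distance $1$ from $O_{i\cdot}$.

Next, $r_i\le2\sum_{j\notin J_i}O_{ij}^2+2\|W_{i\cdot}-O_{i\cdot}\|^2$. Summing over rows and using (5), (6) and (7),
$$\mathbb E\|\hat W-O\|_F^2\lesssim\|W-O\|_F^2+T_x+T_y+(1-\rho^2)\,d\,\Psi_h(\bar m)+\sum_{\ell:\,N_\ell>\bar m/108}N_\ell .$$

**Step 5: Conclusion.** Since $(\sqrt u-1)^2\le(u-1)^2/u$ for $u>0$, on $\mathcal E$ we have
$$\|W-O\|_F^2\le\big\|\hat\Sigma_y^{-1/2}(\hat\Sigma_yQ-Q\hat\Sigma_x)\hat\Sigma_x^{-1/2}\big\|_F^2\le4\big\|\Sigma^{-1/2}(Q^\top\hat\Sigma_yQ-\hat\Sigma_x)\Sigma^{-1/2}\big\|_F^2 .$$
By (S1), the right side has expectation $\lesssim d^2/n$. Because $\hat O$ is a nearest orthogonal matrix,
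$$\|\hat Q-Q\|_F=\|\hat O-O\|_F\le2\|\hat W-O\|_F .$$
Take expectations, apply Proposition 2, and divide by $d$. ∎

## E Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Here $nh^2=\bar m$. Proposition 3 gives $\mathrm{ERR}\lesssim\Psi_h(\bar m)+d/\sqrt{\bar mn}$. Lemma 1 gives
$$\Psi_h(\bar m)\gtrsim_K\min\{1,dh/\bar m\}=\min\{1,d/\sqrt{\bar mn}\}.$$
Since $\mathrm{ERR}\le4$, the upper bound follows.

The condition on $n$ says that $dh\ge24K$. By Lemma 1, bins with $N_\ell\ge2$ then contribute at least $\frac14\min\{1,1/\bar m\}$ to $\Psi_h(\bar m)$. Bins with $N_\ell=1$ contribute at most $\min\{1,1/\bar m\}$. So the former account for at least a fifth of $\Psi_h(\bar m)$, and (1) gives the lower bound. For a regular spectrum, $N_\ell\le2Kdh$, which gives the last claim. ∎

**Proof of Theorem 2.** Write
$$A=d\sqrt{\frac{1-\rho^2}{\bar mn}},\qquad B=\frac{d^2}{\bar mn},\qquad h_0=\sqrt{\frac{\bar m}{(1-\rho^2)n}},$$
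with $h_0=\infty$ if $\rho=1$. The hypotheses give $dh_0\ge24K$.

*Upper bound.* Run Algorithm 1 with $h=\min\{h_0,\ \bar m/(216Kd)\}$. Then $1/d\le h\le1$, so $N_\ell\le2Kdh\le\bar m/108$ for all $\ell$. Proposition 3 gives
$$\mathrm{ERR}\lesssim_K\frac d{nh}+(1-\rho^2)\frac{dh}{\bar m}\lesssim_KA+B .$$

*Lower bound.* If $h_0\le1$, then (1) at $h=h_0$ and Lemma 1 give $R^*\gtrsim_K\min\{1,A\}$.

Next take $h=72K\eta m/d\le1$. By Lemma 1, at least $d/4$ of the $s_k$ lie in bins with $N_\ell\ge6\eta m\ge4\eta m+2$. So (2) gives $R^*\gtrsim_K\min\{1,d^2/(\eta mn)\}$.

If $\rho^2\le1/2$, then $h_0\le1$ and $B\le2A^2$, so the first bound suffices. If $\rho^2>1/2$, the second bound gives $R^*\gtrsim_K\min\{1,B\}$. In that case either $h_0\le1$ and the first bound also applies, or $h_0>1$ and $A\le d/n\le B$. In every case, $R^*\gtrsim_K\min\{1,A+B\}$. ∎
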